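# A short proof of the relation between concavity cuts and the surrogate dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the maximization of a convex function over a polytope, Locatelli and Schoen showed that the surrogate dual certifies every upper bound that the concavity cut certifies, and that the converse holds when the γ-extensions are finite. This note gives a short proof of their theorem, which never solves the surrogate problem and uses neither its vertices nor its extreme rays. The same argument recovers their exact test for infinite γ-extensions, under their assumption on the directions along which the objective stays bounded.

KEYWORDS: convex maximization, concavity cut, surrogate dual, gauge.

## 1 Introduction

A bound obtained by duality often turns out to be a familiar primal bound. For instance, with affine constraints and under regularity conditions, the Lagrangian dual of a maximization problem has the same value as the relaxation by the concave envelope [3]. Locatelli and Schoen [6] found a result of this kind for the surrogate dual [5] of the problem

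$$\max\{f(\mathbf{x}) : \mathbf{x}\in P\},\qquad P=\{\mathbf{x}\in\mathbb{R}^n_+ : \mathbf{A}\mathbf{x}\le \mathbf{b}\}. \tag{1}$$

Throughout, $f:\mathbb{R}^n_+\to\mathbb{R}$ is convex, $\mathbf{A}$ is an $m\times n$ matrix with columns $A_j$, $\mathbf{b}\ge\mathbf{0}$, and $P$ is bounded and different from $\{\mathbf{0}\}$. We fix an arbitrary level $\gamma>f(\mathbf{0})$.

Their main result (Theorems 1–3 of [6]) compares two ways of certifying that $f\le\gamma$ on $P$. Whenever Tuy's concavity cut [9] succeeds, so does the surrogate dual. If all γ-extensions are finite, the converse also holds, and both succeed exactly when a certain linear system is solvable. The reduction of the surrogate test to a linear system goes back to Bricker [1], for a class of problems with monotone objective.

The proof in [6], the only one we know, has three parts.

1. The surrogate problem is solved by listing its extreme rays and vertices, after unbounded and degenerate cases have been excluded.
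2. The resulting linear system is dualized, and the dual is converted into the concavity cut test by a sign analysis and a change of variables.
3. Infinite extensions are handled by a separate argument, based on Minkowski's representation theorem and a passage to the limit.

Here the first part is replaced by one observation. With finite extensions, a point beyond the cut is an average of axis points at which $f>\gamma$, and a linear constraint cannot exclude all of these points while keeping their average. The second part becomes immediate if one dualizes the cut test instead of the system. The third is replaced by one chain of inequalities, valid for finite and infinite extensions alike.

Beyond elementary facts about convex functions of one variable, we use only linear programming duality, which [6] also uses:

*If $\max\{\mathbf{d}^T\mathbf{x} : \mathbf{M}\mathbf{x}\le\mathbf{b},\ \mathbf{x}\ge\mathbf{0}\}$ has a finite optimal value $v$, then some $\mathbf{u}\ge\mathbf{0}$ satisfies $\mathbf{u}^T\mathbf{M}\ge\mathbf{d}^T$ and $\mathbf{u}^T\mathbf{b}=v$.*

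Sections 2 and 3 introduce the two bounds, with one lemma for each. Section 4 proves the main result and then the remaining theorem of [6].

## 2 γ-extensions and the concavity cut bound

Let $\mathbf{x}\ge\mathbf{0}$. The convex function $\lambda\mapsto f(\lambda\mathbf{x})$ is continuous on $(0,\infty)$, and $f(\lambda\mathbf{x})\le(1-\lambda)f(\mathbf{0})+\lambda f(\mathbf{x})<\gamma$ for small $\lambda>0$. Hence $\{\lambda\ge0 : f(\lambda\mathbf{x})\le\gamma\}$ is a closed interval from $0$ to some $s(\mathbf{x})\in(0,\infty]$. Put $p(\mathbf{x})=1/s(\mathbf{x})$, with $1/\infty=0$. Then

$$f(\lambda\mathbf{x})\le\gamma\iff\lambda\,p(\mathbf{x})\le1\qquad(\lambda\ge0). \tag{2}$$

The function $p$ is the gauge of the level set $\{f\le\gamma\}$, and $p(\lambda\mathbf{x})=\lambda p(\mathbf{x})$ for $\lambda\ge0$. For the unit vectors $\mathbf{e}_j$, write

$$s_j=s(\mathbf{e}_j),\qquad c_j=p(\mathbf{e}_j)=1/s_j,\qquad K=\{j : s_j<\infty\}.$$

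The *γ-extension* on the $j$-th axis is the point $s_j\mathbf{e}_j$ if $j\in K$, and is said to be infinite otherwise. The *concavity cut* is given by the hyperplane $\mathbf{c}^T\mathbf{x}=1$. The associated test asks whether

$$\max\{\mathbf{c}^T\mathbf{x} : \mathbf{x}\in P\}\le1. \tag{3}$$

By (2) and the next lemma, (3) implies $f\le\gamma$ on $P$. This fact is due to Tuy [9], and the gauge argument is standard in the theory of intersection cuts (see [2, Chapter 6]).

**Lemma 1** *For all $\mathbf{x},\mathbf{y}\ge\mathbf{0}$, we have $p(\mathbf{x}+\mathbf{y})\le p(\mathbf{x})+p(\mathbf{y})$ and $p(\mathbf{x})\le\mathbf{c}^T\mathbf{x}$.*

*Proof.* If $\alpha>p(\mathbf{x})$ and $\beta>p(\mathbf{y})$, then $f\le\gamma$ at $\mathbf{x}/\alpha$ and at $\mathbf{y}/\beta$, hence also at their convex combination $(\mathbf{x}+\mathbf{y})/(\alpha+\beta)$. By (2), $p(\mathbf{x}+\mathbf{y})\le\alpha+\beta$, and the first inequality follows. Applying it to $\mathbf{x}=\sum_jx_j\mathbf{e}_j$ gives the second. □

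## 3 The surrogate dual bound

For $\mathbf{u}\in\mathbb{R}^m_+$, let

$$X_{\mathbf{u}}=\{\mathbf{x}\ge\mathbf{0} : \mathbf{u}^T\mathbf{A}\mathbf{x}\le\mathbf{u}^T\mathbf{b}\},\qquad S(\mathbf{u})=\sup_{\mathbf{x}\in X_{\mathbf{u}}}f(\mathbf{x}).$$

Every $X_{\mathbf{u}}$ contains $P$, so the *surrogate dual* value $S^*=\inf_{\mathbf{u}\ge\mathbf{0}}S(\mathbf{u})$ is an upper bound for (1).

We need only a lower estimate of $S(\mathbf{u})$. It comes from a convex combination that is familiar in the study of reverse convex sets (see, e.g., the proof of Theorem 2 in [8]). The view of a good multiplier as one that excludes a given list of points also underlies the multiplier search methods reviewed in [7, Section 3.1].

**Lemma 2** *Let $\mathbf{y}\ge\mathbf{0}$ vanish outside $K$, and suppose that $t=\mathbf{c}^T\mathbf{y}>1$. Then every $\mathbf{u}\ge\mathbf{0}$ with $\mathbf{y}\in X_{\mathbf{u}}$ satisfies*

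$$S(\mathbf{u})\ \ge\ \min_{i\in K}f(ts_i\mathbf{e}_i)\ >\ \gamma .$$

*Proof.* In the identity

$$\mathbf{y}=\sum_{i\in K}\frac{y_i}{ts_i}\,(ts_i\mathbf{e}_i)$$

the weights are nonnegative and sum to one. If all the points $ts_i\mathbf{e}_i$ violated the inequality $\mathbf{u}^T\mathbf{A}\mathbf{x}\le\mathbf{u}^T\mathbf{b}$, so would $\mathbf{y}$. Thus one of them lies in $X_{\mathbf{u}}$. Since $ts_i>s_i$, we have $f>\gamma$ at each of them. □

## 4 The relation between the two bounds

**Theorem 1 (Locatelli and Schoen)** *For problem (1) and $\gamma>f(\mathbf{0})$, consider the following statements.*

*(i) The concavity cut test (3) holds.*

*(ii) There is a solution of the system*

$$\mathbf{u}^T\mathbf{b}=1,\qquad \mathbf{u}^T\mathbf{A}\ge\mathbf{c}^T,\qquad\mathbf{u}\ge\mathbf{0}. \tag{4}$$

*(iii) $S^*\le\gamma$.*

*Statements (i) and (ii) are equivalent. Every solution $\mathbf{u}$ of (4) satisfies $S(\mathbf{u})\le\gamma$, so they imply (iii). If all $s_j$ are finite, the three statements are equivalent.*

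*Proof.* (ii) ⇒ (i), (iii). Let $\mathbf{u}$ solve (4). By Lemma 1, every $\mathbf{x}\in X_{\mathbf{u}}$ satisfies

$$p(\mathbf{x})\le\mathbf{c}^T\mathbf{x}\le\mathbf{u}^T\mathbf{A}\mathbf{x}\le\mathbf{u}^T\mathbf{b}=1 .$$

This gives $S(\mathbf{u})\le\gamma$ by (2), and it gives (i) because $P\subseteq X_{\mathbf{u}}$.

(i) ⇒ (ii). Let $\mathbf{1}$ be the all-ones vector. Since $P$ is compact and contains a nonzero point, $\max_{\mathbf{x}\in P}(\mathbf{c}+\theta\mathbf{1})^T\mathbf{x}$ is continuous in $\theta$ and tends to $\infty$ with $\theta$. By (i), it equals $1$ for some $\theta\ge0$. Duality gives $\mathbf{u}\ge\mathbf{0}$ with $\mathbf{u}^T\mathbf{b}=1$ and $\mathbf{u}^T\mathbf{A}\ge(\mathbf{c}+\theta\mathbf{1})^T\ge\mathbf{c}^T$.

(iii) ⇒ (i), when all $s_j$ are finite. If (i) fails, take $\mathbf{y}\in P$ with $t=\mathbf{c}^T\mathbf{y}>1$. This point lies in every $X_{\mathbf{u}}$, so Lemma 2 gives $S^*\ge\min_if(ts_i\mathbf{e}_i)>\gamma$. □

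For finite extensions, (ii) ⇔ (iii) is Theorem 1 of [6] and (i) ⇔ (ii) is their Theorem 2. The assertion about solutions of (4) is their Theorem 3.

The surrogate dual is written as a minimum in [6], whereas we have not assumed that it is attained. Both readings are covered, since for finite extensions the theorem shows that $S^*\le\gamma$ holds exactly when $S(\mathbf{u})\le\gamma$ for some $\mathbf{u}$.

### The case of infinite γ-extensions

The implication (iii) ⇒ (i) can fail when some $s_j$ is infinite, as a variant of the example in [6] shows. Take $f(\mathbf{x})=x_1-x_2$, $\gamma=1$, and the constraints $x_1-x_2\le1$, $x_2\le1$. Then $\mathbf{c}=(1,0)$, so the feasible point $(2,1)$ shows that (3) fails. On the other hand, $\mathbf{u}=(1,0)$ gives $S(\mathbf{u})=1$.

Theorem 4 of [6] restores an equivalence by using directions along which $f$ stays at most $\gamma$. Such directions had been used to strengthen cuts by Glover [4]. As in [6], assume that for $i\in K$ and $j\notin K$ there is a number $\delta_{ij}\ge0$ such that

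$$\{\delta\ge0 : f(\lambda(\mathbf{e}_j+\delta\mathbf{e}_i))\le\gamma\ \text{ for all }\lambda\ge0\}=[0,\delta_{ij}]. \tag{5}$$

This is automatic if $f$ is continuous on $\mathbb{R}^n_+$. Indeed, the set is then closed and convex and contains $0$, and it is bounded because $f(2s_i(\mathbf{e}_i+\mathbf{e}_j/\delta))>\gamma$ for large $\delta$.

Put $\mathbf{r}_{ij}=\mathbf{e}_j+\delta_{ij}\mathbf{e}_i$, so that $p(\mathbf{r}_{ij})=0$.

**Theorem 2 (Locatelli and Schoen)** *For problem (1) and $\gamma>f(\mathbf{0})$, assume (5). Then $S^*\le\gamma$ if and only if the linear program*

$$\begin{aligned}\max\quad&\sum_{i\in K}c_iy_i\\ &\sum_{i\in K}y_iA_i+\sum_{i\in K,\ j\notin K}z_{ij}\,\mathbf{A}\mathbf{r}_{ij}\le\mathbf{b}\\ &y_i,\ z_{ij}\ge0\qquad(i\in K,\ j\notin K)\end{aligned} \tag{6}$$

*has value at most $1$. In that case $S(\mathbf{u})\le\gamma$ for some $\mathbf{u}\ge\mathbf{0}$.*

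*Proof.* Program (6) is feasible, since $\mathbf{b}\ge\mathbf{0}$. Suppose that its value is at most $1$. Duality gives $\mathbf{u}\ge\mathbf{0}$ (take $\mathbf{u}=\mathbf{0}$ if $K=\emptyset$) with

$$\mathbf{u}^T\mathbf{b}\le1,\qquad\mathbf{u}^TA_i\ge c_i,\qquad\mathbf{u}^T\mathbf{A}\mathbf{r}_{ij}\ge0\qquad(i\in K,\ j\notin K).$$

Let $\mathbf{x}\in X_{\mathbf{u}}$. As long as the current point has positive coordinates at some $i\in K$ and some $j\notin K$, subtract the largest multiple of $\mathbf{r}_{ij}$ that leaves it nonnegative. The point stays in $X_{\mathbf{u}}$, because $\mathbf{u}^T\mathbf{A}\mathbf{r}_{ij}\ge0$. The value of $p$ does not decrease, by Lemma 1 and $p(\mathbf{r}_{ij})=0$.

Each step shrinks the support, so we reach a point $\mathbf{y}\in X_{\mathbf{u}}$ that vanishes either on $K$ or outside $K$. In the first case $\mathbf{c}^T\mathbf{y}=0$, and in the second $\mathbf{c}^T\mathbf{y}\le\mathbf{u}^T\mathbf{A}\mathbf{y}\le1$. Hence $p(\mathbf{x})\le p(\mathbf{y})\le\mathbf{c}^T\mathbf{y}\le1$, which proves $S(\mathbf{u})\le\gamma$.

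Conversely, suppose that (6) has a feasible solution $(\mathbf{y},\mathbf{z})$ of value $t>1$, and set $y_j=0$ for $j\notin K$. For any $\mathbf{u}\ge\mathbf{0}$ there are two possibilities.

- All $\mathbf{u}^T\mathbf{A}\mathbf{r}_{ij}$ are nonnegative. Multiplying the constraints of (6) by $\mathbf{u}^T$ shows that $\mathbf{y}\in X_{\mathbf{u}}$, so Lemma 2 applies.
- Some $\mathbf{u}^T\mathbf{A}\mathbf{r}_{ij}$ is negative. Then $\mathbf{u}^T\mathbf{A}(\mathbf{e}_j+\delta\mathbf{e}_i)<0$ for some $\delta>\delta_{ij}$. Since $\mathbf{u}^T\mathbf{b}\ge0$, the ray generated by $\mathbf{e}_j+\delta\mathbf{e}_i$ lies in $X_{\mathbf{u}}$. By (5), $f$ exceeds $\gamma>f(\mathbf{0})$ somewhere on this ray, so by convexity $S(\mathbf{u})=\infty$.

Therefore $S^*\ge\min_{i\in K}f(ts_i\mathbf{e}_i)>\gamma$. □

## Conclusions

The theorem of Locatelli and Schoen for problem (1) rests on two facts. If the polytope does not cross the concavity cut, linear programming duality supplies a surrogate region that does not cross it either. If the polytope does cross the cut and the γ-extensions are finite, there are $n$ axis points with $f>\gamma$ such that every surrogate region contains one of them. Under assumption (5), the same two facts give the exact test for infinite extensions, once the directions $\mathbf{r}_{ij}$ have been subtracted.
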